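# A short existence proof for the optimal control of a quasi-variational obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Adly, Bergounioux and Ait Mansour on the existence of optimal controls for a quasi-variational inequality. The operator is bounded, hemicontinuous and strongly monotone, the source term depends compactly on the control, and the constraint sets contain the origin and are Mosco-continuous along weakly convergent sequences. The convex term and the cost satisfy growth and semicontinuity conditions. One comparison estimate gives both the existence of states and the closedness of the control-to-state map. We state one assumption on the convex term in the form used by the original proof, and show that the theorem fails under its literal wording.

**Keywords** Optimal control · Quasi-variational inequalities · Mosco convergence

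## 1 Introduction

When the state of a control system solves a quasi-variational inequality (QVI), the set of test functions moves with the state. This is the main obstacle to passing to the limit in a minimizing sequence. We consider the problem

$$(\mathcal P)\qquad \min\{J(y,u)\ :\ y\in\mathcal T(u),\ u\in U_{ad}\},$$

where $\mathcal T(u)$ is the set of all $y\in K(y)$ such that

$$\langle Ay-Bu,z-y\rangle+\Phi(z,u)-\Phi(y,u)\ge 0\qquad\forall z\in K(y).\tag{1.1}$$

Adly, Bergounioux and Ait Mansour [1, Theorem 3] obtain a solution to $(\mathcal P)$ through two separate limit arguments. The first shows, with the Schauder–Tychonoff theorem, that $\mathcal T(u)\neq\emptyset$. The second shows that the graph of $\mathcal T$ is weakly sequentially closed. Each one puts the inequality in Minty's form, passes to the limit for an arbitrary test point, and returns to the original form.

Later works likewise verify that a weak limit satisfies the inequality for every test point. Kanzow and Steck [6, Proposition 2.7] do so concisely for $\Phi=0$ and the wider class of bounded pseudomonotone operators, with two approximating sequences. The closest later result is that of Migórski, Yao and Zeng [8, Proposition 7], for a strongly monotone operator and a fixed convex term. They identify the weak limit by pseudomonotonicity and two approximating sequences, and then prove strong convergence in a further step. The same order of steps is followed in [2, Theorem 2.18] and [10].

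We omit this verification. Once the constraint set is frozen at its limit, the inequality already has a solution $s$, and we estimate the distance to $s$ directly. We test the $n$-th inequality with an approximation of $s$, and the inequality for $s$ with the weak limit. Of that weak limit we need only know that it belongs to the limit set. This single computation serves for both existence and stability, and it gives strong convergence along a subsequence at the same time.

The ingredients are classical. Freezing the constraint is the usual approach to QVIs [5], and it is followed in [1]. Our Lemma 2 is a form of Mosco's stability theorem [9]. Its proof adapts the comparison that Falk [3] used for finite element error estimates. Our contribution is to reduce the whole theorem of [1] to this comparison. We quote two textbook results: the solvability of a variational inequality on a fixed set, which [1] also quotes, and Schauder's theorem in the norm topology.

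One hypothesis needs care. Assumption (vi)(b) of [1, Theorem 2] is printed for sequences of solutions, but the proof there applies it to sequences of test points. We state it for the latter. Example 1 shows that, with the printed wording, Theorems 2 and 3 of [1] are false.

Section 2 contains the assumptions and the two quoted results. In Sect. 3 we prove the estimate and solve the QVI. Section 4 deals with stability. In Sect. 5 we solve $(\mathcal P)$ and give two examples.

## 2 The quasi-variational inequality problem

### 2.1 Setting and assumptions

Let $V$ be a real reflexive Banach space with norm $\|\cdot\|$, let $V'$ be its dual with norm $\|\cdot\|_*$, and let $U$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We assume the following throughout.

**(H1)** $A:V\to V'$ is hemicontinuous (weakly continuous along lines) and bounded on bounded sets, and for some $M>0$,
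$$\langle Ay-Az,y-z\rangle\ge M\|y-z\|^2\qquad\forall y,z\in V.$$

**(H2)** $B:U\to V'$ is compact in the sense used in [1]: $u_n\rightharpoonup u$ implies $Bu_n\to Bu$.

**(H3)** For every $x\in V$, the set $K(x)\subset V$ is closed and convex and contains $0$. If $x_n\rightharpoonup x$, then $K(x_n)$ Mosco-converges to $K(x)$, that is:

- (M1) if $y_n\in K(x_n)$ and $y_n\rightharpoonup y$, then $y\in K(x)$;
- (M2) every $z\in K(x)$ is the strong limit of a sequence $z_n\in K(x_n)$.

**(H4)** $\Phi:V\times U\to\mathbb R$ is convex and continuous in its first variable, and for some $L\ge0$,
$$\Phi(0,u)-\Phi(y,u)\le L\|y\|\qquad\forall (y,u)\in V\times U.$$

In [1], the function $\Phi(\cdot,u)$ is either Lipschitz uniformly in $u$ or minimal at $0$. The inequality in (H4) covers both cases.

### 2.2 Two classical results

**Variational inequalities** (see [7, Chap. 2, Sect. 8]). *Let $A$ satisfy (H1), let $D\subset V$ be nonempty, closed and convex, let $\psi:V\to\mathbb R$ be convex and continuous, and let $f\in V'$. There is exactly one $y\in D$ such that $\langle Ay-f,z-y\rangle+\psi(z)-\psi(y)\ge0$ for all $z\in D$.*

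**Schauder's theorem** (see [4, Corollary 11.2]). *A continuous map from a nonempty closed convex subset of a Banach space into itself has a fixed point if its range is relatively compact.*

## 3 Existence of solutions to the QVI

For $(x,u)\in V\times U$, let $S(x,u)$ be the unique $y\in K(x)$ such that

$$\langle Ay-Bu,y-z\rangle\le\Phi(z,u)-\Phi(y,u)\qquad\forall z\in K(x).\tag{3.1}$$

Thus $y\in\mathcal T(u)$ if and only if $y=S(y,u)$. We start with the usual a priori bound.

**Lemma 1** *For all $(x,u)\in V\times U$,*
$$\|S(x,u)\|\le r(u):=\frac{L+\|Bu-A(0)\|_*}{M}.$$

*Proof* Let $y=S(x,u)$. Taking $z=0$ in (3.1) gives $\langle Ay-Bu,y\rangle\le L\|y\|$. Hence
$$M\|y\|^2\le\langle Ay-A(0),y\rangle\le\big(L+\|Bu-A(0)\|_*\big)\|y\|.\qquad\square$$

The next lemma contains our only passage to the limit in a variational inequality.

**Lemma 2** *Let $x_n\rightharpoonup x$, $u_n\rightharpoonup u$ and $y_n:=S(x_n,u_n)\rightharpoonup y$. Assume that*

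- (a) *$\Phi(y,u)\le\liminf_n\Phi(y_n,u_n)$;*
- (b) *$\liminf_n\Phi(z_n,u_n)\le\Phi(z,u)$ whenever $z_n\in K(x_n)$ and $z_n\to z$.*

*Then $y=S(x,u)$, and a subsequence of $(y_n)$ converges strongly to $y$.*

*Proof* Put $s=S(x,u)$. By (M2), choose $z_n\in K(x_n)$ with $z_n\to s$. Strong monotonicity gives

$$\begin{aligned}
M\|y_n-s\|^2&\le\langle Ay_n-As,\,y_n-s\rangle\\
&=\langle Ay_n-Bu_n,\,y_n-z_n\rangle+\langle Ay_n-Bu_n,\,z_n-s\rangle+\langle As-Bu_n,\,s-y_n\rangle .
\end{aligned}$$

By (3.1), the first term is at most $\Phi(z_n,u_n)-\Phi(y_n,u_n)$. The second tends to $0$, because $(Ay_n-Bu_n)$ is bounded. The third tends to $\langle As-Bu,s-y\rangle$, because $Bu_n\to Bu$. With (a) and (b) we obtain

$$M\liminf_n\|y_n-s\|^2\le\Phi(s,u)-\Phi(y,u)+\langle As-Bu,s-y\rangle.\tag{3.2}$$

By (M1), $y\in K(x)$. So we may take $y$ as test point in the inequality (3.1) that defines $s$, and the right-hand side of (3.2) is at most $0$. Hence a subsequence of $(y_n)$ converges strongly to $s$. Since $y_n\rightharpoonup y$, we get $y=s$. $\square$

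**Theorem 1** *Assume (H1)–(H4). Then $\mathcal T(u)\ne\emptyset$ for every $u\in U$.*

*Proof* By Lemma 1, $S_u:=S(\cdot,u)$ maps the ball $C=\{x:\|x\|\le r(u)\}$ into itself. Any sequence $(x_n)$ in $C$ has a subsequence along which $x_n\rightharpoonup x\in C$ and $S_u(x_n)$ converges weakly. For $u_n=u$, conditions (a) and (b) hold, since $\Phi(\cdot,u)$ is continuous and convex, and therefore also weakly lower semicontinuous. By Lemma 2, $S_u(x_n)\to S_u(x)$ along a further subsequence.

This shows that $S_u(C)$ is relatively compact. Applied to each subsequence of a strongly convergent sequence, it also shows that $S_u$ is continuous on $C$. By Schauder's theorem, $S_u$ has a fixed point. $\square$

## 4 Stability with respect to the control

A state $y_n\in\mathcal T(u_n)$ satisfies $y_n=S(y_n,u_n)$, so we may use Lemma 2 with $x_n=y_n$. For a sequence $(y_n,u_n)\rightharpoonup(y,u)$ with $y_n\in\mathcal T(u_n)$, conditions (a) and (b) become

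$$\Phi(y,u)\le\liminf_n\Phi(y_n,u_n),\tag{4.1}$$

$$\liminf_n\Phi(z_n,u_n)\le\Phi(z,u)\quad\text{whenever } z_n\in K(y_n)\text{ and } z_n\to z.\tag{4.2}$$

**Theorem 2** *Assume (H1)–(H4), and let $u_n\rightharpoonup u$.*

1. *The set $\bigcup_n\mathcal T(u_n)$ is bounded. In particular, every sequence $y_n\in\mathcal T(u_n)$ has a weakly convergent subsequence.*
2. *If (4.1) and (4.2) hold along such a subsequence, then its weak limit $y$ belongs to $\mathcal T(u)$, and a further subsequence converges strongly to $y$.*

*Proof* By (H2), $\sup_n r(u_n)<\infty$, so Lemma 1 gives the first point. Lemma 2 with $x_n=y_n$ gives $y=S(y,u)$ and the strong convergence. $\square$

**Remark 1** Condition (4.1) is assumption (vi)(a) of [1, Theorem 2]. Condition (4.2) says that $\limsup_k\Phi(z_{n_k},u_{n_k})\le\Phi(z,u)$ for some subsequence. This is assumption (vi)(b) as it is used to derive [1, (4.8)], namely for test points $z_n\in K(y_n)$ along the weakly convergent sequence of states. The printed assumption mentions only points of $\mathcal T(u_n)$. Both (4.1) and (4.2) are automatic when $\Phi$ does not depend on $u$.

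**Remark 2** We have not used assumption (iii) of [1, Theorem 2], an additional continuity condition on $A$ that serves there to pass to the limit in Minty's inequality. Nor have we used a Hilbert structure on $V$ or a compact embedding of $V$.

## 5 The optimal control problem

### 5.1 Existence result

Let $U_{ad}\subset U$ be nonempty, closed and convex, and let $J:V\times U\to\mathbb R\cup\{+\infty\}$. A pair $(y,u)$ is *admissible* if $u\in U_{ad}$ and $y\in\mathcal T(u)$. We call $J$ *coercive with respect to $u$* if $J(y,u)\to+\infty$ as $\|u\|_U\to\infty$ through admissible pairs.

**Theorem 3** *Assume (H1)–(H4) and the following:*

- (i) *$J$ is convex and lower semicontinuous;*
- (ii) *$U_{ad}$ is bounded, or $J$ is coercive with respect to $u$;*
- (iii) *(4.1) and (4.2) hold along every weakly convergent minimizing sequence of $(\mathcal P)$.*

*Then $(\mathcal P)$ has an optimal solution.*

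*Proof* Admissible pairs exist by Theorem 1. Let $m$ be the infimum of $J$ over them. If $m=+\infty$, every admissible pair is optimal. Otherwise let $(y_n,u_n)$ be a minimizing sequence. By (ii), $(u_n)$ is bounded, so we may assume that $u_n\rightharpoonup u$. Then $u\in U_{ad}$, since this set is closed and convex.

Subsequences of a minimizing sequence are minimizing. By Theorem 2 and (iii), we may therefore also assume that $y_n\to y\in\mathcal T(u)$. By (i), $J$ is weakly lower semicontinuous, so
$$J(y,u)\le\liminf_n J(y_n,u_n)=m.\qquad\square$$

**Remark 3** Since the states converge strongly, (i) may be replaced by the weaker condition that $J(y,u)\le\liminf_nJ(y_n,u_n)$ whenever $y_n\to y$ and $u_n\rightharpoonup u$.

### 5.2 Two examples

These examples are not used in the proof. The first justifies our reading of assumption (vi)(b), and the second explains the presence of a fixed point theorem.

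**Example 1** *Condition (4.2) cannot be restricted to sequences of solutions.*

Take $V=\mathbb R$, $U=\ell^2$, $K\equiv\mathbb R$, $B=0$, $Ay=y-1$ and

$$\Phi(y,u)=\big(y-\theta(u)\big)^+,\qquad \theta(u)=\big(1-\|u\|_U\big)^+ .$$

The function $\Phi$ is jointly continuous, and it is convex and $1$-Lipschitz in $y$. Thus (H1)–(H4) hold, and so do assumptions (i)–(v) of [1, Theorem 2]. Inequality (1.1) says that $1-y$ is a subgradient of $\Phi(\cdot,u)$ at $y$. It has exactly one solution, and since $1-\theta(u)\in[0,1]$, we get $\mathcal T(u)=\{\theta(u)\}$.

Suppose that $u_n\rightharpoonup u$ and $y_n=\theta(u_n)\to y$. The norm is weakly lower semicontinuous, so $y\le\theta(u)$, and
$$\Phi(y,u)=0=\Phi(y_n,u_n).$$
Hence (vi)(a) and the printed form of (vi)(b) hold for every weakly convergent sequence of controls. However, the unit vectors satisfy $e_n\rightharpoonup0$ and $\mathcal T(e_n)=\{0\}$, whereas $\mathcal T(0)=\{1\}$. So stability fails.

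Now let $U_{ad}$ be the closed unit ball of $\ell^2$, and take the convex continuous cost
$$J(y,u)=y^2+\sum_{k\ge1}k^{-2}(u,e_k)_U^2 .$$
The infimum in $(\mathcal P)$ is $0$, since $J(0,e_n)=n^{-2}$. But $J$ vanishes only at $(0,0)$, which is not admissible. So $(\mathcal P)$ has no solution. Here (4.2) fails for $z_n=1$, because $\Phi(1,e_n)=1$ and $\Phi(1,0)=0$.

**Example 2** *Theorem 1 contains Brouwer's theorem.*

Let $g$ be a continuous map from $\mathbb R^d$ into its closed Euclidean unit ball. Take $V=\mathbb R\times\mathbb R^d$, $Ay=y-(2,0)$, $B=0$, $\Phi=0$ and
$$K(t,\xi)=\{\lambda\,(1,g(\xi))\ :\ 0\le\lambda\le1\}.$$
Then (H1)–(H4) hold, and $S((t,\xi),u)$ is the projection of $(2,0)$ onto this segment. The projection corresponds to
$$\lambda=\min\Big\{1,\ \frac{2}{1+|g(\xi)|^2}\Big\}=1.$$
The solutions of the QVI are therefore exactly the points $(1,\xi)$ with $g(\xi)=\xi$.

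## 6 Conclusion

Under (H1)–(H4), one comparison with the solution of the frozen limit problem gives the existence of states through Schauder's theorem. Together with (4.1) and (4.2), the same comparison gives the stability and optimal control theorems of [1]. Beyond the classical solvability theorem on a fixed set, it needs neither Minty's formulation nor pseudomonotonicity. The argument does rely on strong monotonicity, so it does not replace the methods of [6] for more general operators.
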